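# The Exact Network Threshold for the Monte Carlo Rate of Distributed Particle Filters

Claude

*Autonomous unpublished manuscript*

## Abstract

A particle filter with $N$ particles has mean squared error $O(1/N)$ uniformly in time, but its resampling step makes all particles communicate. Distributed filters instead resample along the edges of a network. For a network fixed in advance, the existing guarantee of the same rate requires a large spectral gap, which excludes tori and hypercubes. We determine the exact condition. Let $\sigma^2$ be the relative variance of the one-step weights, and let $G^\star$ be the expected number of meetings of two random walks on the network within $o(N)$ steps. If $\sigma^2G^\star<1$, the filtering error and the per-step bias of the log-likelihood are $O(1/N)$ uniformly in time, for every network and every mixing model. If $\sigma^2G^\star\ge1$, both conclusions fail on every vertex-transitive network, even for models without memory. With $n$ processors holding $M$ particles each, the critical $M$ has order $n$ on a ring, is $(\sigma^2/\pi)\log n$ on a two-dimensional torus, and is $0.516\ldots\times\sigma^2$ on a three-dimensional torus.

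## 1 Introduction

Particle filters are a basic tool for inference in sequential latent variable models. They also provide variational training objectives (Maddison et al., 2017; Naesseth et al., 2018) and inference-time samplers for language models (Golowich et al., 2026). Their central guarantee is that errors do not accumulate: for a mixing model, the mean squared error is $O(1/N)$ at all times (Del Moral & Guionnet, 2001).

This guarantee relies on resampling, which is the step that is hard to parallelize. Distributed filters therefore let each particle choose its parent among its neighbors, and correct for this with weights (Bolić et al., 2005; Whiteley et al., 2016). The risk is that the weights eventually concentrate on a small part of the network.

Whiteley et al. (2016) asked how far interaction can be reduced without losing stability. They gave algorithms that adapt the network to the current weights. For a prescribed network, the known results concern two extremes. Sen & Thiery (2019) proved the $O(1/N)$ rate on sufficiently strong expanders, and Heine & Whiteley (2017) disproved it on a ring with a fixed number of particles per processor. These results do not decide whether a spectral gap is needed, or how many particles a given network requires.

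In this paper, we answer both questions. We make three contributions:

- We bound the error uniformly in time on any doubly stochastic network, possibly directed or time-varying, in terms of collisions of two random walks.
- We prove a converse with the same threshold, including its constant and the critical case, for a class containing all vertex-transitive networks.
- We compute the threshold for common topologies. In particular, a constant number of particles per processor suffices on the three-dimensional torus, whose spectral gap vanishes.

**Notation:** $\|\cdot\|$ is the Euclidean norm, $\odot$ is the entrywise product, $e_j$ is a coordinate vector, and $\mathbf 1$ is the all-ones vector. We put $\operatorname{osc}\varphi=\sup\varphi-\inf\varphi$, and $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$.

## 2 Problem Setup

A model consists of an initial law $\pi_0$, Markov kernels $f_t$, and bounded positive likelihoods $g_t$, for $t\ge0$. Define
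$$Q_t(x,dy)=g_t(x)f_t(x,dy),\qquad Q_{t,T}=Q_t\cdots Q_{T-1},\qquad h_{t,T}=Q_{t,T}1,$$
where $Q_{T,T}$ is the identity. We wish to estimate the marginal likelihood $Z_T=\pi_0(h_{0,T})$ and the prediction filter $\pi_T=\pi_0Q_{0,T}/Z_T$.

### 2.1 Assumptions

**Assumption 1.** The network is a deterministic sequence $\alpha_0,\alpha_1,\ldots$ of doubly stochastic $N\times N$ matrices.

**Assumption 2.** There is $\kappa\ge1$ such that $h_{t,T}(x)\le\kappa h_{t,T}(y)$ for all $t\le T$ and all $x,y$.

**Assumption 3.** There is $D$ such that $\sum_{t=0}^T\operatorname{osc}(Q_{t,T}\varphi/h_{t,T})\le D$ for all $T$ and all $\varphi$ with $\operatorname{osc}\varphi\le1$.

**Assumption 4.** There is $\sigma>0$ such that $\operatorname{Var}_\mu(h_{t,T})\le\sigma^2\mu(h_{t,T})^2$ for all $t\le T$. Here $\mu=\pi_0$ if $t=0$, and $\mu$ ranges over the mixtures of the laws $f_{t-1}(x,\cdot)$ if $t\ge1$.

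Assumptions 2–4 follow from the usual mixing conditions $g_t(x)\le c_1g_t(y)$ and $f_t(x,\cdot)\le c_2f_t(y,\cdot)$, with $\kappa=c_1c_2$, $D=c_2^2$ and $\sigma^2=\kappa$. We keep $\sigma^2$ as a separate parameter because it determines the threshold.

A model is *memoryless* if $f_t(x,\cdot)=\pi_0$ and $g_t=g$, where $g$ is bounded above and away from zero, $\pi_0(g)=1$, and $\operatorname{Var}_{\pi_0}(g)>0$. For such a model we take $\kappa=\sup g/\inf g$, $D=1$ and $\sigma^2=\operatorname{Var}_{\pi_0}(g)$. Every value $\sigma^2>0$ occurs, already with two states.

### 2.2 Distributed Particle Filter

We study the $\alpha$SMC algorithm of Whiteley et al. (2016). It starts with weights $W_0^i=1$ and independent particles $\zeta_0^i\sim\pi_0$. It then updates the weights and draws new particles, independently given the past, by
$$W_{t+1}^i=\sum_j\alpha_t^{ij}W_t^jg_t(\zeta_t^j),\qquad \zeta_{t+1}^i\sim\frac1{W_{t+1}^i}\sum_j\alpha_t^{ij}W_t^jQ_t(\zeta_t^j,\cdot).\tag{1}$$
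Its estimates are $\hat Z_T=\frac1N\sum_iW_T^i$ and $\hat\pi_T=\sum_iW_T^i\delta_{\zeta_T^i}/\sum_iW_T^i$.

The ordinary bootstrap filter has $\alpha_t=\mathbf 1\mathbf 1^\top/N$. With $n$ processors holding $M$ particles each, so that $N=nM$, two distributed choices are:

- *Gossip:* $\alpha_t=A\otimes(\mathbf 1\mathbf 1^\top/M)$, where $A$ is a mixing matrix on the processors.
- *Local exchange* (Bolić et al., 2005): each processor on a ring passes $\theta\in\{1,\ldots,M-1\}$ particles to the next one and then resamples locally.

We measure the filtering error and the log-likelihood bias by
$$\mathcal E=\sup_{T}\ \sup_{\operatorname{osc}\varphi\le1}\mathbb E\big(\hat\pi_T(\varphi)-\pi_T(\varphi)\big)^2,\qquad \Gamma=\sup_{T\ge1}\frac{\log Z_T-\mathbb E\log\hat Z_T}{T}.$$
The second quantity is the per-step gap of the variational objective $\mathbb E\log\hat Z_T$. The *Monte Carlo rate* means that both are $O(1/N)$. The best previous condition on a fixed matrix that we know of is the following.

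**Proposition 1 (Sen & Thiery, 2019, Theorem 3.1).** *Suppose that the transition densities are uniformly bounded above and away from zero, and that $\kappa_g^{-1}\le g_t\le\kappa_g$. If $\alpha_t=\alpha$ is doubly stochastic and $\|\alpha-\mathbf 1\mathbf 1^\top/N\|_{\rm op}\le\lambda<\kappa_g^{-2}$ for a fixed $\lambda$, then $\mathcal E=O(1/N)$.*

For gossip, this operator norm does not depend on $M$, and it tends to one on rings, tori and hypercubes. Proposition 1 therefore does not apply to large networks of these kinds, however many particles each processor holds.

## 3 Related Work

**Distributed Particle Filters:** Whiteley et al. (2016) proved stability when the effective sample size is kept of order $N$. Míguez & Vázquez (2016) assumed a moment bound on the largest weight. The closest work to ours is Heine & Whiteley (2017). For local exchange with fixed $M$, they expressed the asymptotic variance through two colliding Markov chains, and showed that its growth in time rules out the Monte Carlo rate. They also proved the rate when $n$ is fixed.

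**Directed Polymers:** In a memoryless model, the weights are partition functions of a directed polymer. Our threshold then corresponds to the classical $L^2$ condition (Imbrie & Spencer, 1988; Bolthausen, 1989), and on two-dimensional tori to that of Caravenna et al. (2017). On a finite network, however, $\mathbb E\hat Z_T^2\ge(1+\sigma^2/N)^T$, so the usual second-moment bound is not uniform in time. Carmona & Hu (2006) used a Green-function quadratic form of the normalized weights, like our $V_t$ below, to prove localization. Our converse combines a chaos expansion with hypercontractivity, as in Caravenna et al. (2020).

**Analyses Beyond the Spectral Gap:** Lemma 2 indexes the error by both the time and a number of further mixing steps, and uses independence of the noise to avoid operator norms. This device is due to Takezawa et al. (2026), who applied it to the additive noise of Decentralized SGD. The eigenvalue sum in (3) also appears in their rates.

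## 4 Exact Threshold for the Monte Carlo Rate

Section 5 outlines the arguments, and Appendices A and B contain the complete proofs.

### 4.1 Main Theorems

Let $\alpha_{t,k}=\alpha_{t+k-1}\cdots\alpha_t$, with $\alpha_{t,0}=I$, and define
$$p_k=\sup_{t\ge0}\max_j\|\alpha_{t,k}e_j\|^2,\qquad G_s=\sum_{k=1}^sp_k.$$
Thus $p_k$ is the largest probability that two independent walks with a common starting point are together after $k$ steps. Doubly stochastic matrices are Euclidean contractions, so $p_k$ is nonincreasing. Also $p_k\ge1/N$.

**Theorem 1.** *Suppose that Assumptions 1–4 hold, and that $\sigma^2G_s\le1-\varepsilon$ for some integer $s\ge1$ and some $\varepsilon\in(0,1)$. Then*
$$\mathcal E\le4(1+\sigma^2)D^2C_\varepsilon\,p_s,\qquad \Gamma\le\tfrac12\kappa\sigma^2C_\varepsilon\,p_s,\qquad p_s\le\frac1{\sigma^2s},$$
*where $C_\varepsilon$ depends only on $\varepsilon$. If $\sigma^2G_s\le1/48$, then $C_\varepsilon$ can be replaced by $2$.*

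Call a network *homogeneous* if every row of every $\alpha_{t,k}$ has squared norm $p_k$. This holds when $\alpha_t=\alpha$ is invariant under a transitive group of permutations, because all rows and columns of $\alpha^k$ then have squared norm $\|\alpha^k\|_F^2/N$. It also holds for local exchange.

**Theorem 2.** *Fix a memoryless model and $B>0$. There is $\varepsilon>0$, depending only on the model and $B$, with the following property. If a homogeneous network satisfies Assumption 1 and $\sigma^2G_s>1-\varepsilon$ for some $s\le\varepsilon N$, then*
$$\Gamma>\frac BN\qquad\text{and}\qquad\mathcal E>\frac{2B}{\kappa^3N}.$$

For a sequence of networks with $N\to\infty$, define
$$G^\star=\lim_{\varepsilon\downarrow0}\ \limsup_{N\to\infty}\ G_{\lfloor\varepsilon N\rfloor}\in[0,\infty].\tag{2}$$

**Corollary 1.** *Consider a sequence of networks satisfying Assumption 1.*

***Subcritical Case:*** *If $\sigma^2G^\star<1$, every model satisfying Assumptions 2–4 has $\mathcal E=O(1/N)$ and $\Gamma=O(1/N)$.*

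***Critical and Supercritical Cases:*** *If $\sigma^2G^\star\ge1$ and the networks are homogeneous, every memoryless model with variance $\sigma^2$ has $\limsup N\mathcal E=\limsup N\Gamma=\infty$.*

*Proof.* In the first case, some $\varepsilon>0$ satisfies $\sigma^2G_{\lfloor\varepsilon N\rfloor}\le1-\varepsilon$ for all large $N$, and Theorem 1 applies. In the second case, for every $\varepsilon>0$ we have $\sigma^2G_{\lfloor\varepsilon N\rfloor}>1-\varepsilon$ infinitely often. Theorem 2 then applies with any $B$. ∎

### 4.2 Discussion

**$G^\star$ Term:** Consider gossip with a symmetric, connected, vertex-transitive matrix $A$ with eigenvalues $\lambda_i$. Then $p_k=\frac1N\sum_i\lambda_i^{2k}$ for $k\ge1$. At most two eigenvalues have modulus one. Let $1-\gamma$ be the largest square of the others. Summing geometric series gives
$$\big(1-(1-\gamma)^s\big)\frac KM\le G_s\le\frac KM+\frac{2s}N,\qquad K=\frac1n\sum_{i:|\lambda_i|<1}\frac{\lambda_i^2}{1-\lambda_i^2}.\tag{3}$$
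Hence $G^\star\le\limsup K/M$, with equality whenever $N\gamma\to\infty$. In that case, the critical number of particles per processor is exactly $\sigma^2K$, an average over the whole spectrum.

**Table 1.** Necessary and sufficient conditions, as $n\to\infty$, for the Monte Carlo rate to hold for all models satisfying Assumptions 2–4 with a given $\sigma^2$. Gossip uses the simple random walk. See Section 6 for the derivation.

| Network | Proposition 1 | Corollary 1 |
|---|---|---|
| Ring, local exchange | does not apply | $\min\{\theta,M-\theta\}=\Omega(n)$ |
| Ring, gossip | does not apply | $M=\Omega(n)$ |
| 2D torus, gossip | does not apply | $\liminf M/\log n>\sigma^2/\pi$ |
| 3D torus, gossip | does not apply | $\liminf M>0.516\ldots\times\sigma^2$ |
| Hypercube, gossip | does not apply | any $M\ge1$ |

**Comparison with Other Analyses:** Theorem 1 needs no spectral gap, no adaptation of the network, and no hypothesis on the random weights. Theorem 2 is uniform over networks, so it covers arbitrary joint growth of $n$ and $M$. In particular, the first row of Table 1 locates the transition between the two regimes studied by Heine & Whiteley (2017).

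**Scope:** The threshold is exact for the class of models with parameter $\sigma^2$, and for each memoryless model individually. A particular model with memory may need fewer particles. For networks that are not homogeneous, we prove only sufficiency. Our constant $C_\varepsilon=\exp(O(\varepsilon^{-6}))$ is not optimized.

## 5 Proof Sketch

Fix $T$ and multiply each weight $W_t^i$ by $h_{t,T}(\zeta_t^i)$. After normalization, (1) becomes a recursion for probability vectors:
$$v_{t+1}=\frac{\alpha_t(v_t\odot R_t)}{S_t},\qquad S_t=\langle v_t,R_t\rangle.\tag{4}$$
Given the past, the entries of $R_t$ are independent, with mean one and variance at most $\sigma^2$. Appendix A.1 derives (4) and extends it to all $t\in\mathbb Z$. Define
$$q_{t,k}=\|\alpha_{t,k}v_t\|^2,\qquad x_t=\mathbb Eq_{t,0},\qquad y_k=\sup_{t\in\mathbb Z}\mathbb Eq_{t,k}.$$
Both errors are controlled by $y_0$, the largest expected inverse effective sample size. We know that $y_s\le p_s$, so the task is to compare $y_0$ with $y_s$. The three lemmas below hold under Assumptions 1, 2 and 4.

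**Key Lemma:** Estimating the division by $S_t$ directly loses a constant factor in the threshold. We avoid the loss by tracking the *reciprocal* of a quadratic form $H$ in the weights. The inequality $\mathbb E[1/H]\ge1/\mathbb E[S_t^2H]$ removes the normalization at no cost, and gives a bound on time averages.

**Lemma 1.** *If $\ell\ge1$ and $\sigma^2G_\ell\le1-\varepsilon$, then for every $t$,*
$$\frac1\ell\sum_{j=1}^\ell x_{t-j}\le c_\varepsilon y_\ell,\qquad c_\varepsilon=90(2/\varepsilon)^6.$$

**Proof Sketch:** To pass from averages to individual times, we use a recursion with a cruder constant.

**Lemma 2.** *For all $t$ and $k\ge0$, we have $\mathbb Eq_{t+1,k}\le\mathbb Eq_{t,k+1}+24\sigma^2p_{k+1}x_t$.*

Together, the two lemmas give $y_\ell\le(1+48c_\varepsilon\sigma^2\ell p_\ell)\,y_{2\ell}$. The sum of $\sigma^2\ell p_\ell$ over dyadic $\ell\le s$ is at most two. The crude constant therefore affects only the prefactor.

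**Lemma 3.** *If $\sigma^2G_s\le1-\varepsilon$, then $y_0\le C_\varepsilon p_s$ with $C_\varepsilon=c_\varepsilon e^{96c_\varepsilon}$. If $\sigma^2G_s\le1/48$, then $y_0\le2p_s$.*

For Theorem 2, we find a time much smaller than $N$ at which each weight has a large second moment. We show that this moment survives truncation at a level independent of the network. If the Monte Carlo rate held, the total weight would still be nearly constant at that time. The normalized weights would then be very uneven, which gives a contradiction.

## 6 Evaluation on Common Topologies

We derive Table 1 by computing (2) as $n\to\infty$.

### 6.1 Rings and Tori

Let $n=L^d$, let $(X_k)$ be the simple random walk on $\mathbb Z^d$, and put $r_k=\mathbb P(X_{2k}=0)$. For gossip on the torus of side $L$,
$$Mp_k=\sum_{z\in\mathbb Z^d}\mathbb P(X_{2k}=Lz).$$
The standard Gaussian bound $\mathbb P(X_k=z)\le Ck^{-d/2}e^{-c\|z\|^2/k}$ gives $0\le Mp_k-r_k\le C'/n$. Hence
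$$G_{\lfloor\varepsilon N\rfloor}=\frac1M\sum_{1\le k\le\varepsilon N}r_k+O(\varepsilon).$$

- For $d=1$, $r_k\sim(\pi k)^{-1/2}$, so the first term has order $\sqrt{\varepsilon n/M}$. Thus $G^\star=0$ if $n/M$ is bounded, and $G^\star=\infty$ otherwise.
- For $d=2$, $r_k\sim(\pi k)^{-1}$. Thus $G^\star=\limsup\frac{\log(nM)}{\pi M}=\limsup\frac{\log n}{\pi M}$.
- For $d\ge3$, $G^\star=(\sum_{k\ge1}r_k)/\liminf M$. For $d=3$, the sum is $0.516\ldots$ (Watson, 1939).

### 6.2 Hypercube

Let $n=2^d$. A uniformly chosen eigenvalue $\lambda$ is distributed as the mean of $d$ independent signs. Thus $\mathbb E\lambda^2=1/d$ and $\mathbb P(|\lambda|>1/2)\le2e^{-d/8}$. Moreover, $|\lambda|<1$ implies $1-\lambda^2\ge2/d$. It follows that $K\le\frac4{3d}+de^{-d/8}$, and (3) gives $G^\star=0$.

### 6.3 Local Exchange

Let $E,F\in\{0,1\}^{N\times n}$ indicate the processor of each particle before and after the exchange. Then $\alpha=EF^\top/M$ and $\alpha^k=EA^{k-1}F^\top/M$. Here $A=F^\top E/M$ is the circulant walk that advances one step with probability $\theta/M$. Every row and column of $\alpha^k$ has squared norm $\|A^{k-1}e_1\|^2/M$, so the network is homogeneous.

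With $\tau=\theta(M-\theta)/M^2$, Parseval's identity gives
$$Mp_k=\frac1n\sum_{j=0}^{n-1}\Big(1-4\tau\sin^2\frac{\pi j}n\Big)^{k-1}\asymp\frac1n+\frac1{\sqrt{1+k\tau}}.$$
The upper bound uses $\sin\pi u\ge2u$ on $[0,1/2]$. The lower bound follows from Cauchy–Schwarz, because half the mass of $A^{k-1}e_1$ lies on $O(\min\{n,\sqrt{1+k\tau}\})$ sites.

Since $N\tau\ge n/2\to\infty$, we obtain $G_{\lfloor\varepsilon N\rfloor}\asymp\varepsilon+\sqrt{\varepsilon n/(M\tau)}$ for large $n$. Finally, $M\tau\asymp\min\{\theta,M-\theta\}$. Thus $G^\star=0$ if this minimum is $\Omega(n)$, and $G^\star=\infty$ otherwise.

## 7 Conclusion

We identified the condition under which local resampling retains the time-uniform Monte Carlo rate: the weight variance times the expected number of collisions must be less than one. This condition is sufficient on every doubly stochastic network and necessary on every homogeneous one. An exact criterion for irregular networks, and the correct growth of the error constant near the threshold, remain open.

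## A Proof of Theorem 1

### A.1 Notation and Reduction

Fix $T$ and write $h_t=h_{t,T}$. Let $\mathbb E_t$ denote expectation given all particles drawn strictly before time $t$. By (1), for bounded $\psi$ and $t\ge1$,
$$W_t^i\,\mathbb E_t\psi(\zeta_t^i)=\sum_j\alpha_{t-1}^{ij}W_{t-1}^j(Q_{t-1}\psi)(\zeta_{t-1}^j).\tag{5}$$
For $0\le t\le T$, define
$$U_t^i=W_t^ih_t(\zeta_t^i),\qquad R_t^i=\frac{h_t(\zeta_t^i)}{\mathbb E_th_t(\zeta_t^i)},\qquad u_t=\frac{U_t}{\langle\mathbf 1,U_t\rangle}.$$
The $R_t^i$ are conditionally independent with mean one. By Assumptions 2 and 4, they lie in $[1/\kappa,\kappa]$ and have conditional variance at most $\sigma^2$.

Taking $\psi=h_t$ in (5) gives $U_t=(\alpha_{t-1}U_{t-1})\odot R_t$, while $U_0=Z_TR_0$. Set $v_0=\mathbf 1/N$ and $v_{t+1}=\alpha_tu_t$. Then $u_t=(v_t\odot R_t)/S_t$, which proves (4). Since $h_T=1$, we also have $R_T=\mathbf 1$ and
$$\hat Z_T=Z_T\prod_{t=0}^{T-1}S_t.\tag{6}$$

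We extend (4) to $t\in\mathbb Z$. For $t>T$, put $R_t=\mathbf 1$. For $t<0$, put $R_t=\mathbf 1$, $v_t=\mathbf 1/N$ and $\alpha_t=\mathbf 1\mathbf 1^\top/N$. Every column of every $\alpha_{t,k}$ still has squared norm at most $p_k$. Convexity and contraction give
$$q_{t,k}\le p_k,\qquad q_{t,k}\le q_{t,0}\le p_1.\tag{7}$$
The last inequality holds because $v_t$ is a convex combination of columns of $\alpha_{t-1}$.

### A.2 Useful Lemmas

The first lemma uses a standard decomposition for self-normalized importance sampling (see Agapiou et al., 2017).

**Lemma 4.** *Let $v$ be a probability vector. Let $(R^j,Y^j)$ be independent pairs with $R^j>0$, $\mathbb ER^j=1$ and $\operatorname{Var}R^j\le\sigma^2$. Suppose that all $Y^j$ lie in a closed convex set of diameter $\delta$. Put*
$$S=\sum_jv^jR^j,\qquad\bar Y=\sum_jv^j\,\mathbb E[R^jY^j],\qquad\Delta=\frac1S\sum_jv^jR^jY^j-\bar Y.$$
*Then $\mathbb E\|\Delta\|^2\le4(1+\sigma^2)\delta^2\|v\|^2$. If the $Y^j$ are deterministic, then*
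$$\mathbb E\|\Delta\|^2\le4\sigma^2\delta^2\|v\|^2,\qquad\|\mathbb E\Delta\|\le2\sigma^2\delta\|v\|^2.$$

*Proof.* Both $\bar Y$ and $\bar Y+\Delta$ lie in the convex set, so $\|\Delta\|\le\delta$. The vector $S\Delta=\sum_jv^jR^j(Y^j-\bar Y)$ has mean zero and independent summands. Hence $\mathbb E\|S\Delta\|^2\le(1+\sigma^2)\delta^2\|v\|^2$. If the $Y^j$ are deterministic, the factor $1+\sigma^2$ improves to $\sigma^2$.

Write $\Delta=S\Delta+(1-S)\Delta$ and note that $\|1-S\|_{L^2}\le\sigma\|v\|$. The triangle inequality gives both second-moment bounds. Cauchy–Schwarz applied to $\mathbb E\Delta=\mathbb E[(1-S)\Delta]$ gives the last bound. ∎

**Lemma 5.** *If $S\in[1/\kappa,\kappa]$ and $\mathbb ES=1$, then $\frac1{2\kappa}\operatorname{Var}S\le-\mathbb E\log S\le\frac\kappa2\operatorname{Var}S$.*

*Proof.* We have $S-1-\log S=(S-1)^2\int_0^1\frac{u\,du}{1+u(S-1)}$, and the denominator lies in $[1/\kappa,\kappa]$. ∎

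### A.3 Proofs of Lemmas 1–3

*Proof of Lemma 1.* Put $\eta=\varepsilon/2$ and
$$V_t=\sigma^2\sum_{k=0}^{\ell-1}q_{t,k},\qquad H_t=\eta+V_t.$$
By (7), $V_t\le\sigma^2p_1+\sigma^2G_\ell\le2$, so $\eta\le H_t\le3$. By (4),
$$S_t^2H_{t+1}=\eta S_t^2+\sigma^2\sum_{k=1}^\ell\|\alpha_{t,k}(v_t\odot R_t)\|^2.$$
Conditional independence gives
$$\mathbb E_tS_t^2\le1+\sigma^2q_{t,0},\qquad\mathbb E_t\|\alpha_{t,k}(v_t\odot R_t)\|^2\le q_{t,k}+\sigma^2p_kq_{t,0}.$$
Therefore
$$\mathbb E_t[S_t^2H_{t+1}]\le H_t+\sigma^2\big(q_{t,\ell}-(1-\sigma^2G_\ell-\eta)q_{t,0}\big)\le H_t+\delta_t,$$
where $\delta_t=\sigma^2(q_{t,\ell}-\eta q_{t,0})$. In particular, $H_t+\delta_t>0$.

By Cauchy–Schwarz, $1=(\mathbb E_tS_t)^2\le\mathbb E_t[S_t^2H_{t+1}]\,\mathbb E_t[1/H_{t+1}]$. Convexity of the reciprocal then gives
$$\mathbb E_t\frac1{H_{t+1}}\ge\frac1{H_t+\delta_t}\ge\frac1{H_t}-\frac{\delta_t}{H_t^2}.$$
Define $\Phi_t=\mathbb E[1/\eta-1/H_t]\in[0,1/\eta]$. Using $\eta\le H_t\le3$, we obtain
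$$\Phi_{t+1}\le\Phi_t+\frac{\sigma^2y_\ell}{\eta^2}-\frac{\sigma^2\eta}9x_t.\tag{8}$$

By (7), $\Phi_t=\mathbb E[V_t/(\eta H_t)]\le\sigma^2\ell x_t/\eta^2$. Hence (8) implies
$$\Phi_{t+1}\le\Big(1-\frac{\eta^3}{9\ell}\Big)\Phi_t+\frac{\sigma^2y_\ell}{\eta^2}.$$
Taking the supremum over $t\in\mathbb Z$ yields $\sup_t\Phi_t\le9\ell\sigma^2y_\ell/\eta^5$. Now sum (8) over $\ell$ consecutive times:
$$\frac{\sigma^2\eta}9\sum_{j=1}^\ell x_{t-j}\le\Phi_{t-\ell}+\frac{\ell\sigma^2y_\ell}{\eta^2}\le\frac{10\,\ell\sigma^2y_\ell}{\eta^5}.$$
Rearranging proves the lemma. ∎

*Proof of Lemma 2.* Apply Lemma 4 conditionally, with $Y^j=\alpha_{t,k+1}e_j$ and $\delta=2\sqrt{p_{k+1}}$. Then $\|\bar Y\|^2=q_{t,k+1}\le p_{k+1}$ and $\|\bar Y+\Delta\|^2=q_{t+1,k}$. Thus
$$\mathbb E_tq_{t+1,k}\le q_{t,k+1}+2\|\bar Y\|\,\|\mathbb E_t\Delta\|+\mathbb E_t\|\Delta\|^2\le q_{t,k+1}+(8+16)\sigma^2p_{k+1}q_{t,0}.$$
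Taking expectations proves the lemma. ∎

*Proof of Lemma 3.* For $0\le\ell<\ell'$, iterating Lemma 2 gives
$$y_\ell\le y_{\ell'}+24\sigma^2\sup_t\sum_{j=1}^{\ell'-\ell}p_{\ell+j}\,x_{t-j}.\tag{9}$$
With $\ell=0$ and $\ell'=s$, this gives $y_0\le p_s+24\sigma^2G_sy_0$, which proves the second claim.

For the first claim, let $1\le\ell<s$ and $\ell'=\min\{2\ell,s\}$. By Lemma 1 with window $\ell'$, the sum in (9) is at most $p_\ell\,\ell'c_\varepsilon y_{\ell'}$. Hence
$$y_\ell\le(1+48c_\varepsilon\sigma^2\ell p_\ell)\,y_{\ell'}.$$
Apply this for all powers of two $\ell<s$. Monotonicity gives $\ell p_\ell\le2\sum_{\ell/2<k\le\ell}p_k$, so the corresponding terms $\sigma^2\ell p_\ell$ sum to at most $2\sigma^2G_s\le2$. Therefore $y_1\le e^{96c_\varepsilon}y_s\le e^{96c_\varepsilon}p_s$. Finally, Lemma 1 with window one gives $y_0\le c_\varepsilon y_1$. ∎

### A.4 Completion of the Proof

Let $\operatorname{osc}\varphi\le1$, and put
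$$\varphi_t=Q_{t,T}\varphi/h_t,\qquad m_t=\sum_iu_t^i\varphi_t(\zeta_t^i),\qquad m_{-1}=\pi_T(\varphi).$$
Then $m_T=\hat\pi_T(\varphi)$. Take $\psi=h_t\varphi_t$ in (5) and sum over $i$. Since the columns of $\alpha_{t-1}$ sum to one,
$$\sum_iv_t^i\,\mathbb E_t[R_t^i\varphi_t(\zeta_t^i)]=m_{t-1}.$$
The same identity holds at $t=0$ by the definition of $\pi_T$. Lemma 4 with $Y^i=\varphi_t(\zeta_t^i)$ therefore gives
$$\|m_t-m_{t-1}\|_{L^2}\le2\sqrt{(1+\sigma^2)y_0}\ \operatorname{osc}\varphi_t.$$
Summing over $t$ and using Assumption 3, we obtain
$$\mathbb E\big(\hat\pi_T(\varphi)-\pi_T(\varphi)\big)^2\le4(1+\sigma^2)D^2y_0.$$

The conditional variance of $S_t$ is at most $\sigma^2q_{t,0}$. By (6) and Lemma 5,
$$\log Z_T-\mathbb E\log\hat Z_T\le\tfrac12\kappa\sigma^2Ty_0.$$
Lemma 3 bounds $y_0$ independently of $T$. Lastly, $sp_s\le G_s\le1/\sigma^2$. ∎

## B Proof of Theorem 2

### B.1 Notation

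In a memoryless model, all particles are independent with law $\pi_0$, and $Z_T=1$. Put $\xi_t^j=g(\zeta_t^j)-1$ and $w_t=W_t/(N\hat Z_t)$. Then
$$W_{t+1}=\alpha_t\big(W_t\odot(\mathbf 1+\xi_t)\big),\qquad\hat Z_{t+1}=\hat Z_t\big(1+\langle w_t,\xi_t\rangle\big).$$
The $\xi_t^j$ are i.i.d. and centered with variance $\sigma^2$, and $1+\xi_t^j\in[1/\kappa,\kappa]$. By Lemma 5,
$$\frac{\sigma^2}{2\kappa}\sum_{t<T}\mathbb E\|w_t\|^2\le-\mathbb E\log\hat Z_T\le\frac{\kappa\sigma^2}2\sum_{t<T}\mathbb E\|w_t\|^2.\tag{10}$$
The test function $g/\kappa$ has oscillation at most one, and its mean squared error at time $t$ is $\sigma^2\mathbb E\|w_t\|^2/\kappa^2$. Thus $\Gamma\le\kappa^3\mathcal E/2$, and it suffices to prove the bound on $\Gamma$.

For $t\ge k$, define
$$X_{t,k}^i=\mathbb E[W_t^i\mid\xi_{t-k},\ldots,\xi_{t-1}].$$
This is the weight obtained by restarting the recursion from $\mathbf 1$ at time $t-k$.

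### B.2 Useful Lemmas

**Lemma 6 (hypercontractivity; see Mossel et al., 2010, Section 3).** *Let $Y$ be a multilinear polynomial of degree at most $m$ in i.i.d. centered bounded random variables. Then $\mathbb EY^4\le C(\mathbb EY^2)^2$, where $C$ depends only on $m$ and their common law.*

**Lemma 7.** *For every integer $\Lambda\ge2$ there is $\beta>0$, depending only on $\Lambda$ and the model, with the following property. If a homogeneous network satisfies $\sigma^2G_s\ge1-\frac1{4\Lambda}$, then there is $k\in\{1,\ldots,2\Lambda s\}$ such that*
$$\mathbb E\big[\min\{X_{t,k}^i,\beta\}^2\big]\ge\Lambda/4\qquad\text{for all }i\text{ and all }t\ge k.$$

*Proof.* Expand $X_{t,k}^i$ as a multilinear polynomial in the variables $\xi$. Its constant term is one. With $t_0=t$ and $j_0=i$, its part of degree $m\ge1$ is
$$\sum_{t>t_1>\cdots>t_m\ge t-k}\ \sum_{j_1,\ldots,j_m}\ \prod_{l=1}^m(\alpha_{t_l,\,t_{l-1}-t_l})^{j_{l-1}j_l}\,\xi_{t_l}^{j_l}.$$
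Distinct monomials are orthogonal. Sum the squared coefficients over $j_m,\ldots,j_1$ in this order. By homogeneity, the part of degree $m$ has second moment
$$a_m(k)=\sum_{\substack{k_1,\ldots,k_m\ge1\\k_1+\cdots+k_m\le k}}\ \prod_{l=1}^m\sigma^2p_{k_l},\qquad a_0(k)=1.$$
In particular, $b(k):=\mathbb E(X_{t,k}^i)^2=\sum_{m\ge0}a_m(k)$ does not depend on $i$ or $t$.

*Choice of $k$.* For $m\le2\Lambda$, we have $a_m(2\Lambda s)\ge(\sigma^2G_s)^m\ge1/2$. Hence $b(2\Lambda s)\ge\Lambda$. Also $b(0)=1$, and $X_{t,k+1}^i\le\kappa X_{t,k}^i$ implies $b(k+1)\le\kappa^2b(k)$. The first $k$ with $b(k)\ge\Lambda$ therefore satisfies
$$1\le k\le2\Lambda s,\qquad\Lambda\le b(k)\le\kappa^2\Lambda.$$
Fix this $k$, and write $a_m=a_m(k)$ and $X=X_{t,k}^i$.

*Reduction to bounded degree.* The formula for $a_m$ shows that $a_{m+m'}\le a_ma_{m'}$. Since $\sum_ma_m\le\kappa^2\Lambda$, some $m_0\in\{1,\ldots,\lceil2\kappa^2\Lambda\rceil\}$ has $a_{m_0}\le1/2$. With $r=\lceil\log_2(16\kappa^2)\rceil$,
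$$\sum_{m\ge rm_0}a_m\le2^{-r}\kappa^2\Lambda\le\Lambda/16.$$
Let $Y$ be the part of $X$ of degree less than $rm_0$. Then $\|X-Y\|_{L^2}\le\sqrt\Lambda/4$ and $\mathbb EY^2\le\kappa^2\Lambda$. By Lemma 6, $\mathbb EY^4\le C'$, where $C'$ depends only on $\Lambda$ and the model.

*Truncation.* Choose $\beta=4\sqrt{C'/\Lambda}$. Since $(X-\beta)_+\le|X-Y|+Y^2/\beta$, we have $\|(X-\beta)_+\|_{L^2}\le\sqrt\Lambda/2$. Hence
$$\|\min\{X,\beta\}\|_{L^2}\ge\|X\|_{L^2}-\sqrt\Lambda/2\ge\sqrt\Lambda/2.\qquad∎$$

### B.3 Completion of the Proof

Choose an integer $\Lambda\ge2$ with $\Lambda>32\kappa B/\sigma^2$, and let $\beta$ be given by Lemma 7. Choose $\varepsilon\in(0,\frac1{4\Lambda}]$ so small that
$$2\beta\sqrt{8\Lambda B\varepsilon}\le\Lambda/8.$$
Suppose that a homogeneous network has $\sigma^2G_s>1-\varepsilon$ for some $s\le\varepsilon N$, but $\Gamma\le B/N$. Let $k\le2\Lambda\varepsilon N$ be given by Lemma 7, and fix $t\in\{k,\ldots,2k-1\}$.

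Since $\mathbb E\hat Z_t=1$, the measure $\hat Z_t\,d\mathbb P$ is a probability measure. The Kullback–Leibler divergence of $\mathbb P$ from it is $-\mathbb E\log\hat Z_t\le t\Gamma\le4\Lambda B\varepsilon$. Pinsker's inequality gives
$$\mathbb E|1-\hat Z_t|\le\sqrt{8\Lambda B\varepsilon}.$$

Put $\tilde X^i=\min\{X_{t,k}^i,\beta\}\in[0,\beta]$. We have $(Nw_t^i)^2\ge2Nw_t^i\tilde X^i-(\tilde X^i)^2$ and $\frac1N\sum_i|Nw_t^i-W_t^i|=|1-\hat Z_t|$. Therefore
$$N\|w_t\|^2\ge\frac1N\sum_i\big(2W_t^i\tilde X^i-(\tilde X^i)^2\big)-2\beta|1-\hat Z_t|.$$
Conditioning on $\xi_{t-k},\ldots,\xi_{t-1}$ shows that $\mathbb E[W_t^i\tilde X^i]=\mathbb E[X_{t,k}^i\tilde X^i]\ge\mathbb E(\tilde X^i)^2$. By Lemma 7 and the choice of $\varepsilon$,
$$N\,\mathbb E\|w_t\|^2\ge\frac\Lambda4-\frac\Lambda8=\frac\Lambda8.$$

This holds for $k$ values of $t<2k$. Applying (10) with $T=2k$ yields
$$\Gamma\ge\frac1{2k}\cdot\frac{\sigma^2}{2\kappa}\cdot\frac{k\Lambda}{8N}=\frac{\sigma^2\Lambda}{32\kappa N}>\frac BN,$$
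which contradicts $\Gamma\le B/N$. ∎
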